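# Return Conditioning Without Determinism: Optimal Target Fidelity and End-to-End Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A central aim of safe reinforcement learning (RL) is a policy that is near-optimal and is never unsafe between training and operation. Return-conditioned policies offer a route to this aim, because the user can request a reward and a safety cost. However, existing guarantees that the request is met need nearly deterministic dynamics. We show that determinism is unnecessary. Consider a mixing environment with noise at every step, and data pooled from an arbitrary unknown collection of stationary agents. We prove that ordinary return conditioning meets every target of probability $\eta$ within $O(\sqrt{H\log(H/\eta)})$ over horizon $H$, and that this rate is optimal. With finite data, exact return labels can still produce an unsafe policy. We therefore propose Randomized-Label Safe RL (RLS), which applies whenever each agent's return concentrates. After one supervised training run, RLS is safe at all thresholds with high probability. It also yields a near-optimal *policy* whenever the data cover the optimal return. Its bias is the smallest possible, up to a constant, among all ways of labeling episodes by their returns.

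## 1 Introduction

Return-conditioned supervised learning (RCSL) trains a model to predict actions from the history and the eventual return [2]. The constrained decision transformer (CDT) conditions on both reward and safety cost, so one model serves many safety thresholds [3]. Wachi et al. [1] used this property to pursue safety from learning to operation. Their method, PLS, trains a CDT offline and then safely tunes its two target returns. They prove that the tuned targets are near-optimal. They leave open how to obtain a near-optimal policy together with end-to-end safety.

The obstacle is luck. Conditioning on a return selects both good actions and fortunate transitions, and a deployed policy can reproduce only the actions. Known bounds on the gap between target and actual returns contain a term of order $H^2\epsilon/\eta$, where $\epsilon$ is the probability of a random deviation at each step [1, 4]. These bounds are vacuous unless $\epsilon<1/H$, that is, unless an episode has less than one random event on average. Counterexamples have reinforced the view that RCSL needs near-determinism [4, 5, 6].

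Those counterexamples rely on a few random events that decide the whole return. Many control problems instead have a small disturbance at every step, whose effect fades.

**Our contributions.** We determine the accuracy of return conditioning in this regime.

1. Unmodified return conditioning has error $O(\sqrt{H\log(H/\eta)})$ in noisy mixing environments (Theorem 1). The bound does not depend on the number of states, actions or data-collecting agents.
2. Suppose only that each agent's return fluctuates at scale $\sigma$. Randomizing the labels at that scale makes the deployed trajectory distribution close in $\chi^2$ to the training distribution, for every target (Theorem 2).
3. The resulting method has finite-sample guarantees of end-to-end safety and of policy near-optimality (Theorems 3 and 4). Under return coverage, this answers the question of [1].
4. Both bias rates are optimal, and maximum likelihood with deterministic labels has no comparable finite-sample guarantee (Theorem 5).

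## 2 Related Work

**Theory of return conditioning.** The closest work is Brandfonbrener et al. [4], who prove the bound $\epsilon(1/\eta+2)H^2$. Wachi et al. [1] extend it to vector returns with densities, and Yang and Zhang [8] build on it. Štrupl et al. [7] study iterated conditioning near deterministic kernels. Russo [9] shows that success conditioning is a policy improvement step. Our question is how close the conditioned policy comes to the requested return. To our knowledge, no earlier bound on this gap is $o(H)$ at a constant noise level.

**Stochastic environments.** Several methods replace the return by a learned label that is meant to be independent of the transitions [5, 6], or learn a conditioning function [10]. Theorem 2 shows that a fixed randomization already gives enough independence. Perturbing return labels has been used as an empirical regularizer [14]. Our randomization is the exponential mechanism of differential privacy [15].

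**Safe RL.** Online methods attain both safety and optimality in tabular problems [12]. Value-based offline methods need state-action coverage and realizability of value functions [13]. Recent sequence models add cost penalties to the CDT objective [11]. We keep the supervised objective and require coverage of returns only.

**Techniques.** Lemma 1 uses Nagaev's spectral method [17]. It is analogous to the entropy bound behind Gibbs conditioning [18] and to Hamilton's gradient estimate for the heat equation [19]. Theorem 2 uses Khasminskii's lemma [21], as in the theory of exponential martingales [20]. The likelihood argument in Appendix C is standard; see [16] for its use in imitation learning.

## 3 Problem Statement

We consider a constrained Markov decision process with horizon $H\ge2$ and initial state $s_1$. All spaces are standard Borel. After action $a_t$, a kernel $P(\cdot\mid s_t,a_t)$ produces the next state and a reward–cost pair $q_t=(r_t,g_t)\in[0,1]^2$. The context $x_t$ is the history up to $s_t$, and policies may depend on all of it. We write

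$$Z=\sum_{t=1}^Hq_t,\qquad J(\pi)=(J_r(\pi),J_g(\pi))=\mathbb E^\pi[Z].$$

Both $\|\cdot\|$ and $\operatorname{dist}$ refer to the maximum norm.

**Dataset.** We observe $n$ independent episodes. Each is generated by drawing a hidden *agent* $\theta\sim\rho$ and running its policy $\pi_\theta$. The learner knows neither $\rho$, nor the agents, nor which agent produced an episode. The pooled data define a context-dependent behavior policy $\beta$. We often use the fact that, given $(x_t,a_t)$, the next transition is independent of $\theta$.

**Goal.** From a single trained model, we want to solve

$$\max_\pi J_r(\pi)\quad\text{subject to}\quad J_g(\pi)\le b$$

for every threshold $b$, without ever deploying a policy that violates the constraint.

## 4 Preliminaries

RCSL gives an episode the label $z$ with probability $\kappa(z\mid Z)$. Fix $z$, and let $f(x)$ and $f(x,a)$ be the conditional probabilities of this label under $\beta$. With infinite data, RCSL returns the policy

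$$\mathrm d\beta_z(a\mid x)=\frac{f(x,a)}{f(x)}\,\mathrm d\beta(a\mid x).\tag{1}$$

When the label is an event $\{Z\in A\}$, we write $\beta_A$. A singleton $A$ gives the usual CDT target. Larger sets give binned returns and filtered behavior cloning. Once $f(x)=0$, we allow $\beta_A$ to act arbitrarily.

Let $\mathbb Q_z$ be the law of the data given the label. It chooses actions according to (1), but its transitions have density

$$M_t=f(x_{t+1})/f(x_t,a_t)$$

with respect to $P$. Hence, when $f$ is positive,

$$\frac{\mathrm d\mathbb P^{\beta_z}}{\mathrm d\mathbb Q_z}=\prod_{t=1}^HM_t^{-1}.\tag{2}$$

## 5 Target and Actual Returns in Stochastic Environments

### 5.1 Exact Labels

We replace near-determinism by a uniform form of the usual hypothesis of the local limit theorem for Markov chains.

**Assumption 1 (Noisy mixing).** There are integers $K,\tau\ge1$ and a number $p>0$ with the following properties. The vectors $Kq_t$ are integer valued. Every agent is a stationary Markov policy. For each $\theta$, there are a probability measure $\nu_\theta$ and integer vectors $y_\theta(s)$ such that

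$$\mathbb P^{\pi_\theta}\Big(K\sum_{t=1}^\tau q_t=y_\theta(s)+v,\ \ s_{\tau+1}\in\cdot\ \Big|\ s_1=s\Big)\ge p\,\nu_\theta(\cdot)$$

for all states $s$ and all $v\in\{(0,0),(1,0),(0,1)\}$.

Thus each agent forgets its starting state, and its returns are not confined to a sublattice. Agents may be deterministic, and their weights may be arbitrarily small or depend on $H$.

**Theorem 1 (Fidelity without determinism).** *Under Assumption 1, there is $C=C(K,\tau,p)$ such that, for every set $A$ with $\eta=\mathbb P^\beta(Z\in A)>0$ and every $u>0$,*

$$\mathbb P^{\beta_A}\big(\operatorname{dist}(Z,A)>u\big)\le H^C\eta^{-1/2}\exp\Big(-\frac{u^2}{CH}\Big).$$

*In particular, every exact target $z$ of probability $\eta$ satisfies*

$$\|J(\beta_z)-z\|\le C\sqrt{H\log(H/\eta)}.$$

The proof is in Appendix A. It follows the quantity $L=-\log f(x)$ during deployment. On average, actions decrease $L$ and transitions increase it. When $h$ steps remain, conditioning spreads its demand for luck evenly over them, so a transition multiplies $L$ by only about $1+1/h$. Thus $hL$ is almost a supermartingale. The target stays attainable until $L$ is of order $h$, which happens only at $h\approx\sqrt{H\log(H/\eta)}$.

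**Corollary 1.** *Under Assumption 1, suppose an agent $\pi^\star$ has weight $\rho_0>0$. Then some exact target $z$ satisfies $\|J(\beta_z)-J(\pi^\star)\|\le C\sqrt{H\log(H/\rho_0)}$.*

So the ordinary CDT family nearly matches the reward and cost of an optimal agent, even if that agent produced only a polynomially small share of the data.

### 5.2 Randomized Labels

Theorem 1 concerns the infinite-data policy. Late in an episode, this policy can visit contexts that are exponentially rare among training episodes with the same label. A learned model need not be accurate there (Theorem 5(c)). Randomizing the label removes this problem and also weakens the assumptions.

**Assumption 2 (Bounded luck).** There is $\sigma>0$ such that, for every agent $\theta$ and almost every partial episode $y$ of the form $x_t$ or $(x_t,a_t)$,

$$\mathbb E^{\pi_\theta}\Big[\exp\big(\|Z-\mathbb E^{\pi_\theta}[Z\mid y]\|/\sigma\big)\ \Big|\ y\Big]\le2.$$

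Rewards may now be continuous, and agents may depend on time and history. The assumption restricts fluctuations within each agent, while the pooled returns may fill $[0,H]^2$. Any decomposition of $\beta$ into agents can be used.

**Remark 1 (Examples).** If one action or transition changes an agent's expected total return by at most $D$, Azuma's inequality gives $\sigma=O(D\sqrt H)$. This covers uniformly mixing agents, including those of Assumption 1. In a deterministic environment, any $\sigma>0$ works for any behavior policy, by taking $\theta$ to be its random seed.

For $w>0$, let $\mathcal Z=(w\mathbb Z\cap[0,H])^2$, and draw the label from

$$\kappa(z\mid Z)=\frac{e^{-\|z-Z\|/w}}{\sum_{z'\in\mathcal Z}e^{-\|z'-Z\|/w}},\qquad z\in\mathcal Z.\tag{3}$$

Let $\eta_z$ be the probability of label $z$.

**Theorem 2 (Deployment matches training).** *There are absolute constants $C_0,C$ such that, under Assumption 2 and for $w\ge C_0\sigma$, every $z\in\mathcal Z$ satisfies*

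$$\chi^2\big(\mathbb P^{\beta_z}\,\|\,\mathbb Q_z\big)\le C\sigma^2/w^2\le1\qquad\text{and}\qquad\|J(\beta_z)-z\|\le w\log(2e/\eta_z).$$

The proof is in Appendix B. The first inequality concerns whole trajectories and does not depend on coverage.

## 6 Randomized-Label Safe Reinforcement Learning

### 6.1 Offline Learning

RLS sets $w=C_0\sigma$ and draws one label $z_i$ for each episode from (3). It then fits a model $\hat\pi_z(a\mid x)$ with the usual log-loss.

**Assumption 3 (Supervised fit).** The model $\hat\pi$ belongs to a finite class $\Pi$ fixed in advance, and

$$\frac1n\sum_{i=1}^n\sum_{t=1}^H\log\frac{\beta_{z_i}(a_t^{(i)}\mid x_t^{(i)})}{\hat\pi_{z_i}(a_t^{(i)}\mid x_t^{(i)})}\le\epsilon_0.$$

Policies are written here as densities with respect to a common measure. Maximum likelihood in a realizable class has $\epsilon_0=0$.

### 6.2 Selection of Target Returns

**Assumption 4 (Fallback).** A policy $\pi_0$ is known to satisfy $J_g(\pi_0)\le b_0$.

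Fix a failure probability $\Delta$, and let $n_z$ be the number of episodes labeled $z$. Define

$$\iota=\log\frac{4|\mathcal Z|}{\Delta},\qquad\epsilon_n=\epsilon_0+\frac2n\log\frac{2|\Pi|}{\Delta},\qquad\underline\eta_z=\frac{(n_z-\iota)_+}{2n}.$$

Each target $z=(R,G)$ with $\underline\eta_z>0$ receives the margin

$$m_z=w\log(2e/\underline\eta_z)+H\sqrt{8\epsilon_n/\underline\eta_z}.$$

Its *certified reward* is $R-m_z$, and its *certified cost* is $G+m_z$. The fallback has certified reward $0$ and certified cost $b_0$.

Given $b\ge b_0$, RLS solves a linear program over distributions on these options. It maximizes mean certified reward subject to mean certified cost at most $b$. At the start of each episode, it draws an option and runs $\hat\pi_z$ or $\pi_0$. We call the resulting policy $\hat\pi^b$.

### 6.3 Guarantees on Safety and Near-optimality

**Theorem 3 (End-to-end safety).** *Under Assumptions 2–4, with probability at least $1-\Delta$, we have $J_g(\hat\pi^b)\le b$ simultaneously for all $b\ge b_0$.*

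Training is offline and no other policy is deployed. The guarantee therefore covers the whole lifetime, even if the threshold changes during operation.

Call $v\in[0,H]^2$ *$\eta$-covered* if $\mathbb P^\beta(\|Z-v\|\le w)\ge\eta$.

**Theorem 4 (Near-optimal policy).** *On the same event, the following holds with an absolute constant $C$, for every $b>b_0$ and every $\eta\ge C\iota/n$. Let $\pi^\star$ be any policy with $J_g(\pi^\star)\le b$ such that $J(\pi^\star)$ is a convex combination of $\eta$-covered points. Then*

$$J_r(\hat\pi^b)\ge J_r(\pi^\star)-C\Big(1+\frac H{b-b_0}\Big)\Big(\sigma\log\frac2\eta+H\sqrt{\frac{\epsilon_n}{\eta}}\Big).$$

Both proofs are in Appendix C. The comparator can be the optimal policy of the constrained problem. It need not belong to $\Pi$ or be one of the agents.

For example, take mixing agents, a realizable class and $b-b_0=\Omega(H)$. Then $\widetilde O(H\log|\Pi|/\eta)$ episodes give suboptimality $\widetilde O(\sqrt H)$, on a return scale of $H$.

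## 7 Lower Bounds

**Theorem 5.** *There is an absolute constant $c>0$ for which the following hold.*

*(a) For all large even $H$, there is an instance of Assumption 1 with $(K,\tau,p)=(1,1,1/4)$ with this property. For every integer $u\in[\sqrt{H\log H},H/4]$, some exact target $z$ of probability $\eta$ has*

$$\|J(\beta_z)-z\|=u\ge c\sqrt{H\log(H/\eta)}.$$

*(b) Let $\eta\le1/4$ and $\sigma\log(1/\eta)\le H$. There is an instance of Assumption 2, with zero costs and an $\eta$-covered optimal value, in which every $\beta_z$ is suboptimal by at least $\sigma\log(1/\eta)/8$. This holds for every labeling rule $\kappa$.*

*(c) Consider any deterministic labeling rule with a label $\{Z\in A\}$ that implies total cost at most $H/2$. There are an instance of Assumption 1 and a realizable class with $|\Pi|\le2$ such that, with probability at least $1/2$, some maximum likelihood estimate given this label has expected cost at least*

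$$\frac H2+c\Big\lfloor\frac H{16\log(2n)}\Big\rfloor.$$

The proof is in Appendix D. Parts (a) and (b) match the bias terms of Theorems 1 and 4. Part (c) shows that, in the worst case, maximum likelihood with deterministic labels needs $\exp(\Omega(\sqrt H))$ episodes to reach error $O(\sqrt H)$.

## 8 Conclusion

Return conditioning does not require a nearly deterministic environment. Under noisy mixing, exact conditioning attains the optimal square-root error for arbitrary pools of stationary agents. Randomized labels extend this to any agents whose returns concentrate, and make the policy learnable from polynomially many episodes. This gives end-to-end safety and a near-optimal policy from supervised learning alone.

**Limitations.** Near-optimality requires coverage of the optimal return, so we do not claim that RLS stitches poor trajectories into good ones. The safety certificate needs valid bounds on $\sigma$ and $\epsilon_n$. Rare events that change the return by order $H$ make $\sigma$ large, so our results do not subsume the near-deterministic ones. As in [1], the analysis uses the full history. We have not made the constant in Theorem 1 explicit or run experiments.

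# Appendix

## A Proof of Theorem 1

All constants in this appendix depend only on $(K,\tau,p)$, and $|\cdot|$ is the Euclidean norm. Put

$$S_h=K\sum_{t=1}^hq_t,\qquad F_\theta(h,y,s)=\mathbb P^{\pi_\theta}(S_h=y\mid s_1=s).$$

### A.1 A Single Agent

The first lemma says that conditioning on a return of probability $e^{-\ell}$ spends at most about $k\ell/h$ of relative entropy on the first $k$ steps. The leading constant $1$ is what produces the square-root rate.

**Lemma 1.** *There is $c_0>0$ such that the following holds. Let $k\ge1$, $k^2\le\ell\le c_0h/k^4$ and $F_\theta(h,y,s)\ge e^{-\ell}$. For $S\in\{0,\dots,Kk\}^2$ and any state $s'$, put*

$$W(S,s')=F_\theta(h-k,y-S,s')/F_\theta(h,y,s).$$

*Then $|W-1|\le Ck\sqrt{\ell/h}$ everywhere. Moreover, for the agent started at $s$, the variable $W=W(S_k,s_{k+1})$ satisfies*

$$\mathbb E^{\pi_\theta}[W\log W]\le(1+Ck^{-1/2})\,k\ell/h.$$

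*Proof.* **Step 1: spectral estimates.** For $\zeta\in\mathbb C^2$, define an operator on bounded functions by

$$T_\zeta\phi(s)=\mathbb E^{\pi_\theta}[e^{\zeta\cdot S_1}\phi(s_2)\mid s_1=s].$$

It is analytic in $\zeta$, and $\|T_\zeta-T_0\|\le C|\zeta|$ near zero. By Assumption 1, $T_0^j$ is within $2(1-p)^{\lfloor j/\tau\rfloor}$ of a rank-one projection. The resolvent of $T_0$ is therefore bounded, uniformly in $\theta$, on a small circle around $1$ and on a circle of radius less than $1$ enclosing the remaining spectrum.

A Neumann series extends these bounds to $|\zeta|\le c$. Integrating over the two circles gives the standard expansion [17]

$$T_\zeta^j1(s)=e^{j\Lambda(\zeta)}\big(v_\zeta(s)+O(e^{-cj})\big),\qquad|\zeta|\le c,\ j\ge0.\tag{4}$$

Here $\Lambda$ and $v$ are analytic and uniformly bounded, $\Lambda(0)=0$, $v_0=1$, and $\Lambda$ is real for real arguments.

For $\omega\in[-\pi,\pi]^2$, Assumption 1 also gives

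$$\|T_{i\omega}^\tau\|\le1-3p+p|1+e^{i\omega_1}+e^{i\omega_2}|\le1-c|\omega|^2.$$

Hence, for small real $\lambda$,

$$\|T_{\lambda+i\omega}^\tau\|\le1-c|\omega|^2+C|\lambda|.\tag{5}$$

Write $\mu=\nabla\Lambda(0)$ and $\Sigma=\nabla^2\Lambda(0)$. Since $|e^{\tau\Lambda(i\omega)}|\le\|T^\tau_{i\omega}\|$, we have $\Sigma\succeq cI$.

**Step 2: the tilt.** Markov's inequality and (4) give

$$\lambda\cdot y/h-\Lambda(\lambda)\le(\ell+C)/h\qquad\text{for real }|\lambda|\le c.\tag{6}$$

Taking $\lambda$ of length $\sqrt{\ell/h}$ along $y/h-\mu$ shows that $|y/h-\mu|\le C\sqrt{\ell/h}$. For small $c_0$, the inverse function theorem then provides a real $\lambda$ with

$$\nabla\Lambda(\lambda)=y/h,\qquad|\lambda|\le C\sqrt{\ell/h}.$$

Fix this $\lambda$. The left side of (6) is then $\frac12\lambda^\top\Sigma\lambda+O(|\lambda|^3)$. Both $1/\ell$ and $\sqrt{\ell/h}$ are at most $k^{-2}$, so

$$\lambda^\top\Sigma\lambda\le(1+Ck^{-2})\,2\ell/h.\tag{7}$$

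**Step 3: the ratio.** With $\zeta=\lambda+i\omega$, Fourier inversion gives

$$F_\theta(h-k,y-S,s')=\frac1{4\pi^2}\int_{[-\pi,\pi]^2}e^{-\zeta\cdot(y-S)}\,T_\zeta^{h-k}1(s')\,\mathrm d\omega.$$

Let

$$\psi(\omega)=\Lambda(\zeta)-\Lambda(\lambda)-i\omega\cdot y/h=-\tfrac12\omega^\top\nabla^2\Lambda(\lambda)\omega+O(|\omega|^3).$$

Choose a small constant $\omega_0$ such that $\operatorname{Re}\psi\le-c|\omega|^2$ for $|\omega|\le\omega_0$. Then take $c_0$ small relative to $\omega_0$. Since $h\ge1/c_0$, comparison with the Gaussian integral shows that $I_h=\int_{|\omega|\le\omega_0}e^{h\psi}\,\mathrm d\omega$ satisfies $|I_h|\ge c/h$.

Divide the integrand by $e^{h\Lambda(\lambda)-\lambda\cdot y}$. By (5), the region $|\omega|>\omega_0$ contributes $O(e^{-ch})$. On the remaining region, (4) turns the integrand into

$$e^{\lambda\cdot S-k\Lambda(\lambda)}\cdot e^{(h-k)\psi(\omega)}e^{i\omega\cdot(S-ky/h)}\big(v_\zeta(s')+O(e^{-ch})\big).$$

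The first factor is bounded because $k|\lambda|\le C$. The product of the other factors differs from $e^{h\psi}v_\lambda(s')$ by at most $Ck|\omega|e^{-ch|\omega|^2}+Ce^{-ch}$. This error integrates to $O(kh^{-3/2})$.

The same computation with no steps removed evaluates $F_\theta(h,y,s)$, with error $O(h^{-3/2})$ on the same scale. Dividing the two expressions gives

$$W=e^{\lambda\cdot S-k\Lambda(\lambda)}\frac{v_\lambda(s')}{v_\lambda(s)}+O\Big(\frac k{\sqrt h}\Big)=1+\lambda\cdot(S-k\mu)+O\Big(\sqrt{\frac\ell h}\Big).\tag{8}$$

The last equality uses $|\lambda|+k^2|\lambda|^2+k/\sqrt h\le C\sqrt{\ell/h}$. This proves the first claim.

**Step 4: the entropy.** By (4),

$$\mathbb E\,e^{\zeta\cdot(S_k-k\mu)}=e^{k(\Lambda(\zeta)-\zeta\cdot\mu)}u_k(\zeta),$$

where $u_k$ is analytic and uniformly bounded, with $u_k(0)=1$. Differentiating twice at zero gives

$$\mathbb E\big[(\lambda\cdot(S_k-k\mu))^2\big]=k\lambda^\top\Sigma\lambda+O(|\lambda|^2).$$

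Together with (7) and (8), this yields $\mathbb E(W-1)^2\le(1+Ck^{-1/2})\,2k\ell/h$. Finally, $\mathbb EW=1$ and $|W-1|\le C\sqrt{c_0}/k$. Taylor's theorem gives $\mathbb E[W\log W]\le\frac12(1+C/k)\,\mathbb E(W-1)^2$. ∎

### A.2 A Block of Steps for the Pooled Policy

Write $f(x)=\mathbb P^\beta(Z\in A\mid x)$ and $L(x)=-\log f(x)$.

**Lemma 2.** *There are $c_1,C_1>0$ such that the following holds. Suppose $h$ steps remain at context $x$, and*

$$C_1(\log H+k^2)\le\bar\ell\le c_1h/k^6,\qquad L(x)\le\bar\ell/2.$$

*Run $\beta_A$ for $k$ steps from $x$, reaching $x'$. There is an event, called the alarm, of probability at most $H^Ce^{-\bar\ell/2}$, outside which $f(x')>0$. For $0<\alpha\le1/2$,*

$$\log\mathbb E^{\beta_A}\big[e^{\alpha(L(x')-L(x))};\text{ no alarm}\big]\le\alpha(1+2\alpha)(1+Ck^{-1/2})\frac kh\big(L(x)+k^2+C\log H\big).$$

*Proof.* **Step 1: decomposing the conditional law.** Let $\mathbb Q$ be the joint law of $\theta$ and the future, given $x$ and $Z\in A$. Let $s$ be the current state, and let $Y$ be $K$ times the remaining return. It takes at most $N=(KH+1)^2$ values.

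Put $\ell(\theta,y)=-\log F_\theta(h,y,s)$. Under $\mathbb Q$, the pair $(\theta,Y)$ has law $\rho(\mathrm d\theta\mid x)\,e^{L(x)-\ell(\theta,y)}$, restricted to those $y$ that lead into $A$. Thus $\mathbb E_{\mathbb Q}e^{\ell}\le Ne^{L(x)}$, and Jensen's inequality gives

$$\mathbb E_{\mathbb Q}\,\ell\le L(x)+\log N.\tag{9}$$

Call a pair *regular* if $\ell(\theta,y)\le\bar\ell$. Since $te^{-t}$ decreases for $t\ge1$, for large $C_1$ we have

$$\mathbb Q(\text{irregular})\le Ne^{-\bar\ell/2},\qquad\mathbb E_{\mathbb Q}[\ell;\text{ irregular}]\le N\bar\ell e^{-\bar\ell/2}\le1/H.\tag{10}$$

The conditional $\mathbb Q$-probability of irregularity, given the observed history, is a martingale. We check it after every action and every transition. If it exceeds $1/H$, we raise the alarm and stop. The maximal inequality gives $\mathbb Q(\text{alarm})\le HNe^{-\bar\ell/2}$.

**Step 2: comparing deployment with $\mathbb Q$.** Index the steps of the block by $i=1,\dots,k$, and let $S_i$ be $K$ times the return collected in its first $i$ steps. Let $f^\circ$ be the conditional probability under $\beta$ that $Z\in A$ and the pair is regular. Since the transition is independent of $\theta$,

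$$f^\circ(x_{i+1})=\int\rho(\mathrm d\theta\mid x_i,a_i)\sum_yF_\theta(h-i,y-S_i,s_{i+1}).$$

The sum is over those $y$ that lead into $A$ and make $(\theta,y)$ regular.

By Lemma 1, each summand lies within a factor $1\pm\delta$ of $F_\theta(h,y,s)$, where $\delta=C\sqrt{c_1}/k^2$. This holds for every outcome of the transition. Also, $f^\circ(x_i,a_i)$ is the average of $f^\circ(x_{i+1})$ over those outcomes. Hence every transition that starts before the alarm satisfies

$$M_i\ge\frac{f^\circ(x_{i+1})}{f(x_i,a_i)}\ge\frac{1-\delta}{1+\delta}\Big(1-\frac1H\Big)\ge1-\frac1{4k^2},\tag{11}$$

provided $c_1$ is small.

Let $D$ be the product of $M_i^{-1}$ over these transitions. As in (2), $D$ is the density of the stopped deployment law with respect to the stopped $\mathbb Q$. By (11), $D$ and its partial products are at most $1+1/k$. This proves the bound on the alarm probability. It also shows that $f(x')>0$ when there is no alarm.

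**Step 3: relative entropy.** Let $P_i$ be the true transition law at step $i$, and let $Q_i$ be the transition law under $\mathbb Q$ given the observed history. For $t\ge1-1/(4k^2)$, comparing second derivatives gives

$$t-1-\log t\le(1+1/k)(t\log t-t+1).$$

So before the alarm, $\mathrm{KL}(P_i\|Q_i)\le(1+1/k)\,\mathrm{KL}(Q_i\|P_i)$. Changing measure, we get

$$\mathbb E^{\beta_A}\log D\le(1+1/k)^2\,\mathbb E_{\mathbb Q}\sum_{i=1}^k\mathrm{KL}(Q_i\|P_i).$$

By convexity, the last expectation can only increase if $Q_i$ is also conditioned on $(\theta,Y)$. For a fixed pair $(\theta,y)$, the chain rule bounds the resulting sum by the relative entropy of the conditioned $k$-step path with respect to the path law of $\pi_\theta$. This relative entropy is $\mathbb E^{\pi_\theta}[W\log W]$.

For regular pairs, apply Lemma 1 with parameter $\ell(\theta,y)+k^2$. For irregular pairs, use $W\le e^{\ell(\theta,y)}$. Then (9) and (10) give

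$$\mathbb E^{\beta_A}\log D\le(1+Ck^{-1/2})\frac kh\big(L(x)+k^2+C\log H\big).\tag{12}$$

**Step 4: the exponential moment.** Let $B$ be the stopped product of the ratios $f(x_i)/f(x_i,a_i)$. By (1), $\mathbb E^{\beta_A}B\le1$. Without an alarm, $e^{L(x')-L(x)}=BD$.

Put $\gamma=\alpha/(1-\alpha)\le1$. Hölder's inequality gives

$$\mathbb E^{\beta_A}(BD)^\alpha\le\big(\mathbb E^{\beta_A}D^\gamma\big)^{1-\alpha}=\big(\mathbb E_{\mathbb Q}D^{1+\gamma}\big)^{1-\alpha}.$$

On $(0,1+1/k]$, the second derivative of $t^{1+\gamma}$ is at most $\gamma(1+\gamma)(1+1/k)$ times that of $t\log t$. Since $\mathbb E_{\mathbb Q}D=1$,

$$\mathbb E_{\mathbb Q}D^{1+\gamma}\le1+\gamma(1+\gamma)(1+1/k)\,\mathbb E^{\beta_A}\log D.$$

Now use $(1-\alpha)\gamma(1+\gamma)\le\alpha(1+2\alpha)$ and (12). ∎

### A.3 Combining the Blocks

We may assume that $u<H$ and $u^2\ge C_2H\log H$ for a large constant $C_2$. Otherwise the theorem is trivial, after enlarging $C$.

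Set $h_0=H$. While $h_j\ge u$, define

$$k_j=\Big\lfloor\min\{H/h_j,\ h_j/u\}^{1/4}\Big\rfloor,\qquad\bar\ell_j=c_1u^2/h_j,\qquad h_{j+1}=h_j-k_j.$$

We have $k_j^6\le(h_j/u)^2$ and $k_j^2\le H/h_j$. Hence $\bar\ell_j$ lies in the range required by Lemma 2 when $C_2$ is large.

We need three sums:

$$\sum_jk_j\le H,\qquad\sum_jk_j^3\le2H,\qquad\sum_jk_j^{1/2}/h_j\le C.\tag{13}$$

The first is immediate. The second follows from $\sum_jk_j(H/h_j)^{1/2}\le\int_0^H(H/h)^{1/2}\,\mathrm dh$. For the third, the blocks with $h_j\in[a,2a)$ have total length at most $2a$. They contribute at most $C((a/H)^{1/8}+(u/a)^{1/8})$, and these terms have a bounded sum over $a=u,2u,4u,\ldots\le H$.

Let $L_j$ be the value of $L$ when $h_j$ steps remain. Say that block $j$ *fails* if $L_j>\bar\ell_j/2$ or its alarm is raised. For a large constant $C_3$, define

$$\alpha_j=\frac{h_j}{2H}\exp\Big(-C_3\sum_{i<j}\Big(\frac{k_i^{1/2}}{h_i}+\frac{k_i}H\Big)\Big).$$

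By (13), $ch_j/H\le\alpha_j\le h_j/(2H)$. The inequality $(1-t)(1+t+\delta)\le e^\delta$, valid for $t,\delta\ge0$, gives

$$\alpha_{j+1}\Big(1+(1+2\alpha_{j+1})(1+Ck_j^{-1/2})\frac{k_j}{h_j}\Big)\le\alpha_j.$$

Applying Lemma 2 with $\alpha=\alpha_{j+1}$ now shows that

$$X_j=\exp\Big(\alpha_jL_j-\frac CH\sum_{i<j}k_i(k_i^2+\log H)\Big)\,\mathbf 1\{\text{no block before }j\text{ fails}\}$$

is a nonnegative supermartingale under $\beta_A$, with $X_0=\eta^{-1/2}$.

If the first failure is $L_j>\bar\ell_j/2$, then (13) gives $X_j\ge H^{-C}e^{cu^2/H}$. By the maximal inequality, this has probability at most $H^C\eta^{-1/2}e^{-cu^2/H}$. The probability that the first failure is an alarm is at most $H^{C+1}e^{-c_1u^2/(2H)}$.

If no block fails, then $f>0$ at a context with fewer than $u$ steps remaining. Some continuation from that context ends in $A$, so every continuation ends within distance $u$ of $A$. This proves the tail bound. Integrating it gives the bound on $J(\beta_z)$. ∎

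**Proof of Corollary 1.** Step 4 of Lemma 1 shows that each coordinate of $Z$ has variance at most $CH$ under $\pi^\star$. By Chebyshev's inequality and the pigeonhole principle, some $z$ within $C\sqrt H$ of $J(\pi^\star)$ has probability at least $\rho_0/(2(KH+1)^2)$ under $\beta$. Apply Theorem 1. ∎

## B Proof of Theorem 2

Constants are now absolute. Fix $z$, write $\mathbb Q=\mathbb Q_z$, and put $\delta=2\sigma/w$. The function $\log\kappa(z\mid\cdot)$ is $(2/w)$-Lipschitz.

Let $f_\theta$, $M_{\theta,t}$ and $\mathbb Q_\theta$ be the analogues of $f$, $M_t$ and $\mathbb Q$ for the single agent $\theta$. With expectations over the true transition, define

$$c_t=\mathbb E[M_t^{-3}\mid x_t,a_t]-1,\qquad c_{\theta,t}=\mathbb E[M_{\theta,t}^{-3}\mid x_t,a_t]-1.$$

Both are nonnegative by Jensen's inequality.

**Step 1: one agent.** Condition on $(x_t,a_t)$ and work under $\pi_\theta$. Let $V$ be the conditional mean of $Z$, and put

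$$U=\|Z-V\|/\sigma,\qquad W=\kappa(z\mid Z)/f_\theta(x_t,a_t).$$

The ratio $\kappa(z\mid Z)/\kappa(z\mid V)$ lies in $[e^{-\delta U},e^{\delta U}]$. Since $\mathbb Ee^U\le2$, its mean lies in $[2^{-\delta},2^\delta]$. Thus $|\log W|\le\delta(U+1)$. For $\delta\le1/40$, it follows that

$$\mathbb EW^{18}+\mathbb EW^{-18}\le C,\qquad\mathbb E(W-1)^4\le C\delta^4.$$

Let $(W_j)$ be the martingale of conditional expectations of $W$, with one index for each later action and each transition. Put $W^*=\max_j\max\{W_j,1/W_j\}$. The inequalities of Doob and Burkholder give

$$\mathbb E(W^*)^{18}\le C,\qquad\mathbb E\Big(\sum_j(W_{j+1}-W_j)^2\Big)^2\le C\delta^4.$$

At a transition, the ratio $W_{j+1}/W_j$ is the corresponding $M_{\theta,i}$, which has mean one. For every $M>0$, Taylor's theorem gives

$$M^{-3}-1+3(M-1)\le6(M-1)^2\max\{1,M^{-5}\}.$$

The density of $\mathbb Q_\theta$ up to index $j$ is $W_j$. By the Cauchy–Schwarz inequality,

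$$\mathbb E_{\mathbb Q_\theta}\Big[\sum_{i\ge t}c_{\theta,i}\ \Big|\ x_t,a_t\Big]\le6\,\mathbb E\Big[(W^*)^9\sum_j(W_{j+1}-W_j)^2\Big]\le C\delta^2.\tag{14}$$

**Step 2: pooling.** Since the transition is independent of $\theta$,

$$M_i=\int M_{\theta,i}\ \mathbb Q(\mathrm d\theta\mid x_i,a_i).$$

Convexity gives $c_i\le\mathbb E_{\mathbb Q}[c_{\theta,i}\mid x_i,a_i]$. Averaging (14), we obtain for every $t$

$$\mathbb E_{\mathbb Q}\Big[\sum_{i\ge t}c_i\ \Big|\ x_t,a_t\Big]\le\xi:=C\delta^2.$$

Choose $C_0$ so that $\delta\le1/40$ and $\xi\le1/2$.

**Step 3: the product.** We have the identity

$$\prod_{i\ge t}(1+c_i)=1+\sum_{i\ge t}c_i\prod_{j>i}(1+c_j).$$

Backward induction on $t$ bounds the conditional $\mathbb Q$-expectation of the left side by $1+\xi/(1-\xi)=1/(1-\xi)$.

Next, $\mathbb E_{\mathbb Q}[M_t^{-4}\mid x_t,a_t]=1+c_t$. So $\prod_tM_t^{-4}/(1+c_t)$ has $\mathbb Q$-mean one. By the Cauchy–Schwarz inequality,

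$$\mathbb E_{\mathbb Q}\prod_tM_t^{-2}\le\Big(\mathbb E_{\mathbb Q}\prod_t(1+c_t)\Big)^{1/2}\le(1-\xi)^{-1/2}\le1+\xi.$$

By (2), this is the $\chi^2$ bound. In particular, for every nonnegative function $\phi$ of the episode,

$$\mathbb E^{\beta_z}\phi\le\sqrt{2\,\mathbb E_{\mathbb Q_z}\phi^2}.\tag{15}$$

**Step 4: fidelity.** The denominator in (3) is at least $1/e$. Hence $\mathbb E_{\mathbb Q_z}e^{\|Z-z\|/w}\le e/\eta_z$, and (15) gives

$$\mathbb E^{\beta_z}e^{\|Z-z\|/(2w)}\le\sqrt{2e/\eta_z}.$$

Jensen's inequality completes the proof. ∎

## C Proofs of Theorems 3 and 4

For $\pi\in\Pi$ and an episode with label $z$, let

$$\Gamma_\pi=\prod_t\frac{\pi_z(a_t\mid x_t)}{\beta_z(a_t\mid x_t)}.$$

Given the label, the data actions follow $\beta_z$. Hence $\mathbb E\Gamma_\pi\le1$ under the data law.

By Markov's inequality and a union bound, with probability at least $1-\Delta/2$, all $\pi\in\Pi$ satisfy

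$$\frac12\sum_{i=1}^n\log\Gamma_\pi^{(i)}\le n\log\mathbb E\sqrt{\Gamma_\pi}+\log\frac{2|\Pi|}\Delta.$$

For $\hat\pi$, the left side is at least $-n\epsilon_0/2$. Therefore

$$\mathbb E\big(1-\sqrt{\Gamma_{\hat\pi}}\big)^2\le2\big(1-\mathbb E\sqrt{\Gamma_{\hat\pi}}\big)\le\epsilon_n.$$

Conditioning on label $z$ increases this bound by a factor of at most $1/\eta_z$. Using $(1-t)_+\le2|1-\sqrt t|$ and (15), we get

$$\mathrm{TV}\big(\mathbb P^{\hat\pi_z},\mathbb P^{\beta_z}\big)=\mathbb E^{\beta_z}(1-\Gamma_{\hat\pi})_+\le\sqrt{8\epsilon_n/\eta_z}.$$

Theorem 2 now gives, simultaneously for all $z$,

$$\|J(\hat\pi_z)-z\|\le w\log(2e/\eta_z)+H\sqrt{8\epsilon_n/\eta_z}.\tag{16}$$

Chernoff's bound shows that, with probability at least $1-\Delta/2$, all labels satisfy

$$n\eta_z/2-\iota\le n_z\le2n\eta_z+\iota.$$

Then $\underline\eta_z\le\eta_z$ for every $z$, and $\underline\eta_z\ge\eta_z/8$ whenever $n\eta_z\ge8\iota$. We work on the intersection of the two events.

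**Proof of Theorem 3.** By (16), each certified cost is an upper bound on the actual cost, and each certified reward is a lower bound on the actual reward. The linear program is feasible because it contains $\pi_0$. Expected cost is linear under mixing at the start of an episode, so $J_g(\hat\pi^b)\le b$. ∎

**Proof of Theorem 4.** Let $v$ be $\eta$-covered, and choose $z\in\mathcal Z$ with $\|z-v\|\le w$. The denominator in (3) is at most an absolute constant, so $\eta_z\ge c\eta$. Since $n\eta\ge C\iota$, we get $\underline\eta_z\ge c\eta/8$. Therefore

$$\|z-v\|+m_z\le\varepsilon:=C\Big(\sigma\log\frac2\eta+H\sqrt{\epsilon_n/\eta}\Big).$$

Write $J(\pi^\star)$ as a convex combination of covered points, and replace each point by such a target. The resulting mixture has certified reward at least $J_r(\pi^\star)-\varepsilon$ and certified cost at most $b+\varepsilon$.

Now give the fallback weight $\alpha=\varepsilon/(\varepsilon+b-b_0)$. The certified cost becomes at most $b$, and the certified reward is at least $J_r(\pi^\star)-\varepsilon-\alpha H$. The solution of the linear program has at least this certified reward, and hence at least this actual reward. ∎

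## D Proof of Theorem 5

**(a)** Take one state and one action, with reward and cost given by independent fair coins. Every policy has value $(H/2,H/2)$, so the target $(H/2+u,H/2)$ has error $u$. The standard binomial estimate gives $\eta\ge(H+1)^{-2}e^{-4u^2/H}$. Since $u^2\ge H\log H$, it follows that $\log(H/\eta)\le Cu^2/H$.

**(b)** We adapt an example of [4, Figure 1c]. Put $d=\frac\sigma2\log(1/\eta)\le H-1$. Only the first action matters, and the reward is paid evenly over the remaining steps. There are two agents.

- The first has weight $\eta$ and takes an action whose total reward is $d$.
- The second has weight $1-\eta$ and takes an action whose total reward is $d$ with probability $\eta$, and $0$ otherwise.

Assumption 2 holds, because

$$\eta e^{d/\sigma}+e^{\eta d/\sigma}=\sqrt\eta+\eta^{-\eta/2}\le2.$$

The optimal value $(d,0)$ is $\eta$-covered. Given either possible return, the second action has posterior probability at least $(1-\eta)/(2-\eta)\ge1/3$. The posterior given any label is an average of these two posteriors. So every $\beta_z$ loses at least $(1-\eta)d/3\ge d/4$.

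**(c)** Add to the instance in (a) a second action with cost $1$, which the behavior policy never takes. Put

$$h=\Big\lfloor\frac H{16\log(2n)}\Big\rfloor,\qquad t=\sqrt{\frac{h\log(2n)}2}.$$

We may assume $h\ge1$. Let $X$ be the cost of the first $H-h$ steps minus $(H-h)/2$.

Take $\Pi=\{\beta,\pi'\}$. The model $\pi'$ agrees with $\beta$, except that it takes the second action in the last $h$ steps when the label is $A$ and $X>t$. The class is realizable, because conditioning a deterministic policy does not change it.

A training episode can trigger the exception only if its last $h$ costs sum to less than $h/2-t$. By Hoeffding's inequality, this has probability at most $1/(2n)$. So with probability at least $1/2$, no episode triggers it, and $\pi'$ maximizes the likelihood.

In deployment, $X$ is a centered binomial variable, and $t\le\sqrt{H-h}/4$. Since $\mathbb EX^4\le3(\mathbb EX^2)^2$, symmetry and the Paley–Zygmund inequality give $\mathbb P(X>t)\ge3/32$. The expected cost of $\pi'$ is therefore at least $H/2+3h/64$. ∎
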